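# WHEN MORE EIGENVECTORS DO NOT HELP: A RANK THRESHOLD FOR ROUNDING ON RANDOM REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank rounding takes a vector in the span of the top $r$ Laplacian eigenvectors of a graph and sends each coordinate to the nearest $K$-th root of unity. Its known guarantees say nothing about the cut when the spectrum is flat, as it is for random regular graphs.

We determine what the method does on random $d$-regular graphs, for every fixed $d\ge3$. If $r\le n/(\log n)^{3/2+\varepsilon}$, then *every* direction rounds to a 2-cut of the same size up to $o(n)$, so one draw matches exhaustive enumeration. For 3-cuts, the best direction is asymptotically no better than the best direction of rank two. Both values are explicit: $79.5\%$ and $93.4\%$ of the edges when $d=5$. The exponent $3/2$ is optimal. For $r\gg n/(\log n)^{3/2}$, the cut sizes fill an interval that extends below half of the edges. The result does not follow from delocalization, which already fails for $r\gg n/(\log n)^3$. It rests on a Bernstein inequality for the eigenspace in $\ell_p$ with $p<2$.

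## 1 INTRODUCTION

Let $A$ be the adjacency matrix of a uniformly random $d$-regular graph on $n$ vertices. Let $E_r\subset\mathbb C^n$ be the span of the top $r$ eigenvectors of the Laplacian $dI-A$. For nonzero $y\in E_r$ we study

$$\mathrm{cut}_K(y):=\text{the fraction of edges } ij \text{ for which } y_i \text{ and } y_j \text{ round to different } K\text{-th roots of unity.}\tag{1}$$

These are the candidates of the low-rank method of Anonymous (2026), which either enumerates them or samples them. That work bounds the loss by the spectral tail, and the bound is vacuous for expanders. Its experiments nevertheless find good 3-cuts on random 5-regular graphs, with almost no gain after ten draws, and it leaves the explanation open.

This paper asks what more draws and more eigenvectors can gain on these graphs. Earlier results on eigenvectors do not answer this. He et al. (2025) show that a fixed number of extreme eigenvectors look locally like independent Gaussian waves. Backhausz & Szegedy (2019) show that every almost eigenvector looks like a Gaussian wave, but its variance may be zero. Rounding ignores scale, so variance zero gives no information about the cut. This case does occur: for $r\gg n/(\log n)^3$, some vectors of $E_r$ keep almost all their mass on $o(n)$ vertices. Their cuts are decided by a remainder that the Euclidean norm does not see.

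Put $\rho=-2\sqrt{d-1}/d$ and

$$\gamma_2=\frac{\arccos\rho}{\pi},\qquad \gamma_3=\frac23+\frac{3}{4\pi^2}\Big(\arccos^2(\rho/2)-\arccos^2(-\rho)\Big).\tag{2}$$

For $d=5$, $\gamma_2\approx0.7952$ and $\gamma_3\approx0.9338$.

**Contributions.** We control the remainder for all directions at once, and we find the rank at which this control ends.

- *The exact value of low-rank rounding* (Theorem 1). For $2\le r\le n/(\log n)^{3/2+\varepsilon}$, every direction has $\mathrm{cut}_2=\gamma_2+o(1)$, and the best direction has $\mathrm{cut}_3=\gamma_3+o(1)$. This covers every rule for choosing a direction, including enumeration scored by the true cut.
- *The exponent is optimal* (Theorem 2). For $r\gg n/(\log n)^{3/2}$, the values of $\mathrm{cut}_2$ fill the interval $[1-\gamma_2,\gamma_2]$.
- *A Bernstein inequality* (Proposition 3.4). Below the threshold, every vector of $E_r$ is an almost eigenvector in $\ell_p$ for a fixed $p<2$. The proof combines sparsity, an entropy inequality, and a harmonic measure estimate for the resolvent.

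## 2 FROM DIRECTIONS TO SPECTRAL WINDOWS

**Notation.** Write $q=d-1$, $L=\log n$, $\lambda_*=2\sqrt q$, $\mathcal I=[-\lambda_*,\lambda_*]$ and $T=A+\lambda_*I$. For $x\in\mathcal I$ let $\theta(x)=\arccos(x/\lambda_*)$. Applied to a vector, $\Pr$ and $\mathbf E$ refer to a uniform vertex, and $\|y\|_p=(\mathbf E|y|^p)^{1/p}$. For real $y$, let $y^{\le t}$ be $y$ clipped to $[-t,t]$, and let $y^{>t}=y-y^{\le t}$.

Constants $C,c>0$ depend only on $d$ and on any parameter in their subscripts. Rounding uses half-open sectors and sends $0$ to $1$, so each rounding class is convex.

**Proposition 2.1** (Typical graphs). *There is $b\in(0,1/10)$ such that the following hold with probability $1-o(1)$.*

*(a) (Huang et al., 2024b, Theorem 1.1.) For $2\le i\le n$, the $i$-th largest eigenvalue of $A$ is within $n^{-2/3+1/100}\min\{i,n+1-i\}^{-1/3}$ of the corresponding quantile of the Kesten–McKay law on $\mathcal I$.*

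*(b) (Huang & Yau, 2024, Theorem 4.2; restated in Huang et al., 2024a, Theorem 2.4.) All but $\sqrt n$ vertices are* good*, in the following sense. The ball of radius $bL$ around the vertex is a tree. On the vertex and its neighbors, the entries of $(z-A)^{-1}$ are within $n^{-b}$ of those of the infinite $d$-regular tree, whenever $|z|\le2d$ and $|\mathrm{Im}\,z|\ge n^{-1/2}$.*

*(c) Every set of $k\le n/2$ vertices spans at most $k+Ck/\log(n/k)$ edges.*

Part (c) is a standard count, recalled in Appendix A. From now on we fix a sequence of graphs that satisfy these properties and the counting bound (14). Every $o(1)$ is uniform over such graphs.

**The window.** The Kesten–McKay density vanishes like a square root at $\pm\lambda_*$. By (a), the eigenvalues of $A$ on $E_r$ therefore occupy a window at $-\lambda_*$ of width $\Theta((r/n)^{2/3})$, up to an error $n^{-1/2}$.

**Localized directions.** Let $\ell=\lfloor bL\rfloor$, and place the value $(-1)^kq^{-k/2}\sin(\pi k/\ell)$ at distance $k\le\ell$ from a good vertex. This vector has Rayleigh quotient $-\lambda_*+O(L^{-2})$. If $r\gg n/L^3$, Markov's inequality for its spectral measure shows that its projection on $E_r$ differs from it by relative error $o(1)$. So $E_r$ contains localized vectors well below our threshold.

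## 3 HOW MANY EIGENVECTORS?

The analysis uses one combinatorial inequality and one distributional fact. They are proved in Appendices A and B.

**Lemma 3.1** (Sparse vectors are far from eigenvectors). *Let $0<s\le1/2$, $1/p=1/2+s$ and $x\in\mathcal I$. If $f\in\mathbb C^n$ has at most $n\exp(-Cs^{-1}\log(1/s))$ nonzero entries, then*
$$\|f\|_p\le Cs^{-2}\|(A-x)f\|_p .$$

**What Lemma 3.1 gives.** First, let $y$ be real with $(A-x)y=h'+h''$ and $\|h'\|_\infty\le t$. If $\Pr[|y|>t]$ is small enough in terms of $p\in[1,2)$, then
$$\|y^{>t}\|_p\le C_p\big(t\Pr[|y|>t]^{1/p}+\|h''\|_p\big).\tag{3}$$
Indeed, $(A-x)y^{>t}$ equals $h''+O(t)$ on the closed neighborhood of $\{|y|>t\}$ and vanishes elsewhere.

Second, if the eigenvalues of $T$ on $E_r$ are $o(1/L)$, then
$$\|y\|_2\le\exp(C\sqrt L\log L)\,\|y\|_1\qquad\text{for all }y\in E_r.\tag{4}$$
To see this, take $s=L^{-1/2}$ and $D=C\sqrt L\log L$. Apply the lemma to the $\lfloor ne^{-D}\rfloor$ largest entries of a vector $f$. The other entries are at most $e^D\|f\|_1$, so
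$$\|f\|_p\le CL\|Tf\|_p+CLe^D\|f\|_1 .$$
Iterate this $k=\lceil\sqrt L\rceil$ times from $f=y$, using $\|Tf\|_1\le2d\|f\|_1$. Since $\|y\|_2\le e^{\sqrt L}\|y\|_p$, the last term $(CL)^k\|T^ky\|_p$ is at most $\frac12\|y\|_p$. This proves (4).

In the rest of this section, $0<\xi\le1/100$ is fixed, $p=2-\xi$, and $n^{-c}\le w\le c_\xi$.

**Lemma 3.2** (Almost eigenvectors in $\ell_p$). *Let $x\in\mathcal I$, and let $y$ be real with $\|y\|_p\le1$ and $\|(A-x)y\|_p\le w$.*

*(a) For $t\ge1$, $\Pr[|y|>t]\le C_\xi t^{-1/\xi}+w^{1/8}$. If $\sin\theta(x)\ge w^\xi$, then $w^{1/8}$ can be replaced by $w^{1-4\xi}$.*

*(b) Suppose two vectors satisfy these hypotheses with $x=-\lambda_*$ and $w\to0$. Consider their joint law at the two ends of a uniform directed edge. Every subsequential limit is a centered Gaussian with covariance $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)\otimes\Gamma$, for some $2\times2$ matrix $\Gamma\succeq0$.*

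**What Lemma 3.2 gives.** The exponent of $w$ in (a) is close to one. This allows us to transfer to $\ell_p$ a form of the Euclidean inequality $\|(A-x)g\|_2^2\le\|g\|_2\|(A-x)^2g\|_2$.

**Lemma 3.3** (Accuracy is inherited). *There is $C_1=C_1(d)$ such that the following holds for all small $\xi$. Let $x\in\mathcal I$, let $g$ be real, and put $h=(A-x)g$. Suppose $\|(A-x)h\|_p\le w\|h\|_p$. Then:*

*(a) $\|h\|_p\le w^\xi\|g\|_p$;*

*(b) $\|h\|_p\le w^{1-C_1\xi}\|g\|_p$ if $\sin\theta(x)\ge w^{\xi^2}$.*

*Proof.* Normalize $\|h\|_p=1$ and put $B=w^{-\xi}$. Let $\varpi=w^{1/8}$ in case (a) and $\varpi=w^{1-4\xi}$ in case (b). Lemma 3.2(a) and (3) give
$$\|h^{>B}\|_p\le\tfrac12,\qquad \|h^{>B}\|_1+\|(A-x)h^{\le B}\|_1\le C_\xi B\varpi .$$
Let $\Psi(t)=\|g^{>t}\|_1$. Since $A$ is symmetric, for every $t>0$,
$$\tfrac14\le\mathbf E[h\,h^{\le B}]=\mathbf E[g\,(A-x)h^{\le B}]\le C_\xi tB\varpi+2dB\,\Psi(t).\tag{5}$$

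Put $t_0=2dB\|g\|_p\ge B$. For $t\ge t_0$, apply (3) to $g$ in $\ell_1$, with $h'=h^{\le B}$. Since $\Psi'(t)=-\Pr[|g|>t]$, this reads
$$\Psi(t)\le-C_0t\Psi'(t)+C_\xi B\varpi,\tag{6}$$
where $C_0$ depends only on $d$. Integrating gives $\Psi(t)\le(t_0/t)^{1/C_0}\Psi(t_0)+C_\xi B\varpi$.

Suppose that $\Psi(t_0)\le C_\xi B^5$. At $t=t_0B^{7C_0}$, the last term of (5) is then below $1/8$. Hence
$$1\le C_\xi B^{2+7C_0}\varpi\|g\|_p.\tag{7}$$

For (a), suppose $\|g\|_p\le B$. Then $\Psi(t_0)\le B$, so (7) holds. For small $\xi$ this is impossible.

For (b), we may assume $B<\|g\|_p\le1/w$. Apply Lemma 3.2(a) to $g/\|g\|_p$, with $1/\|g\|_p$ in place of $w$. It gives $\Pr[|g|>t_0]\le C_\xi B^4/\|g\|_p$. By (6), $\Psi(t_0)\le C_\xi B^5$. Now (7) proves (b) with $C_1=7+7C_0$. □

**Proposition 3.4** (Bernstein inequality). *For every $\varepsilon>0$ there is $\xi>0$ such that, if $r\le n/L^{3/2+\varepsilon}$, then*
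$$\|Ty\|_p\le o(1)\,\|y\|_p\qquad\text{for all }y\in E_r .$$

*Proof.* All operator norms are taken on $(E_r,\|\cdot\|_p)$. The eigenvalues of $T$ on $E_r$ have modulus at most $\eta=L^{-1-\varepsilon/2}$. Put $R=(2\eta)^{-1/2}$ and
$$u(\omega)=\log\|(I-\omega^2T)^{-1}\|\quad(|\omega|\le R),\qquad v(\varrho)=\max_{|\omega|\le\min\{\varrho,R\}}u(\omega).$$
The function $u$ is even and subharmonic, and $v\ge0$. By (4), $v(R)\le C\sqrt L\log L$. Choose $\nu\in(0,1)$, depending only on $\varepsilon$, so that $\delta:=v(R)/R^\nu\to0$. Cauchy's estimate gives
$$\|T^j\|\le\varrho^{-2j}e^{v(\varrho)}\qquad(\varrho\le R).\tag{8}$$

*Step 1: the real axis.* Let $J=\lfloor1/(2C_1\xi)\rfloor$. We claim that
$$u(t)\le\frac2J\,v(2t)+C_\xi\log(2t)\qquad(1\le t\le R/2).\tag{9}$$
Let $x=-\lambda_*+t^{-2}$, so that $\sin\theta(x)\ge c/t$. Let $e^M$ be the norm of $(A-x)^{-1}$ on the real vectors of $E_r$, attained at $y$. Then $u(t)\le M+\log2$ and $M\le o(L)$. We may assume $M\ge C_\xi\log(2t)$.

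Put $g_j=(A-x)^{-j}y$. Induction with Lemma 3.3(b) gives, for $1\le j\le J$,
$$\|g_{j-1}\|_p\le\exp\big(-(1-C_1\xi)^{j-1}M\big)\|g_j\|_p\le e^{-M/2}\|g_j\|_p .$$
So $\|(A-x)^{-J}\|\ge e^{JM/2}$. On the other hand, the binomial series and (8) at $\varrho=2t$ give $\|(A-x)^{-J}\|\le(4t^2/3)^Je^{v(2t)}$. This proves (9).

*Step 2: harmonic measure.* Consider the upper half-disc of radius $R/2$ from a point of modulus $\varrho\in[2,R/8]$.

- The arc has harmonic measure at most $C\varrho/R$.
- The segment $[-1,1]$ has measure at most $C/\varrho$.
- The real points with $|t|\ge2^k\varrho$ have measure at most $C2^{-k}$.

For $\varrho$ above an absolute constant $\varrho_0\ge3$, the segment contributes at most $v(\varrho)/2$. Hence (9) gives
$$v(\varrho)\le C\frac{\varrho}{R}v(R)+\frac CJ\sum_{k\ge1}2^{-k}v(2^{k+1}\varrho)+C_\xi\log\varrho .$$
This also holds trivially for $R/8\le\varrho\le R$.

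Let $F$ be the maximum of $v(\varrho)/(\delta\varrho^\nu+\log\varrho)$ on $[\varrho_0,R]$. Since $\nu<1$, we obtain $F\le C_\nu F/J+C_\xi$. Choose $\xi$ so small that $J\ge2C_\nu$. Then $F\le F_0$ for a constant $F_0$ independent of $n$.

*Step 3: conclusion.* By (8), $\limsup_n\|T^j\|\le\varrho^{F_0-2j}$ for every fixed $\varrho\ge\varrho_0$. Thus $\|T^j\|\to0$ for every fixed $j>F_0/2$.

Now suppose $\|T^{j+1}\|\to0$ for some $j\ge1$, but $\|T^jy\|_p\ge c$ for real unit vectors $y\in E_r$ along a subsequence. Lemma 3.3(a), with $g=T^{j-1}y$, gives $\|T^{j-1}y\|_p\to\infty$. This contradicts $\|T\|\le2d$. Downward induction on $j$ yields $\|T\|\to0$. □

**Theorem 1** (All directions below the threshold). *Fix $d\ge3$ and $\varepsilon>0$, and let $2\le r\le n/(\log n)^{3/2+\varepsilon}$. With probability $1-o(1)$, the following hold uniformly over nonzero $y\in E_r$.*

*(i) $y$ is a complex combination of two real vectors of $E_r$ whose values at the ends of a uniform directed edge are within $o(1)$, in Lévy–Prokhorov distance, of two standard Gaussian vectors in $\mathbb R^2$ with correlation $\rho$.*

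*(ii) $\mathrm{cut}_2(y)=\gamma_2+o(1)$.*

*(iii) $\gamma_2-o(1)\le\mathrm{cut}_3(y)\le\gamma_3+o(1)$. Some vector of $E_2$ attains $\gamma_3-o(1)$.*

*Proof.* It suffices to prove (i) along a subsequence of an arbitrary sequence of vectors $y$. Take a real plane in $E_r$ containing $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$. Choose an Auerbach basis of it, so that $\|y^1\|_p=\|y^2\|_p=1$ and $\|a_1y^1+a_2y^2\|_p\ge\max_i|a_i|$.

By Proposition 3.4, Lemma 3.2 applies with $w\to0$. Part (a) of that lemma, together with (3) at $t=w^{-\xi}$, makes $|y^i|^p$ uniformly integrable. No nonzero combination therefore vanishes in the limit, so $\Gamma$ is invertible. Changing basis by $\Gamma^{-1/2}$ proves (i).

The rounding classes pull back to $K$ convex cones in $\mathbb R^2$. Their angles $\varphi_k$ are at most $\pi$ and sum to $2\pi$. Weak convergence to a nondegenerate Gaussian is uniform over convex sets (Ranga Rao, 1962). Hence $\mathrm{cut}_K(y)=1-\sum_kS(\varphi_k)+o(1)$, where $S(\varphi)$ is the probability that both Gaussian vectors lie in a given cone of angle $\varphi$. The law of their phase difference (Goemans & Williamson, 2004) gives
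$$S(\varphi)=\frac{\varphi^2-\arccos^2(-\rho\cos\varphi)+\arccos^2(-\rho)}{4\pi^2}.$$
Here $\pi S''$ is the density of the phase difference, so $S$ is convex.

For $K=2$ both angles equal $\pi$, which gives $\gamma_2$. For $K=3$ the sum is largest at $(\pi,\pi,0)$ and smallest at equal angles. These give $\gamma_2$ and $\gamma_3$. Finally, if $y^1,y^2$ is the basis of $E_2$ from (i), then $y^1+\mathrm iy^2$ has equal angles. □

**Relation to the optimum.** For large $d$, $\gamma_2=\frac12+(\frac2\pi+o(1))/\sqrt d$. The maximum cut has fraction $\frac12+(0.763\ldots+o(1))/\sqrt d$ (Dembo et al., 2017). By Theorem 1, no search over directions closes any part of this gap, even at rank $n/(\log n)^{3/2+\varepsilon}$.

## 4 ABOVE THE THRESHOLD

**Theorem 2** (The exponent is optimal). *Suppose $r(\log n)^{3/2}/n\to\infty$, and fix $\gamma\in[1-\gamma_2,\gamma_2]$. With probability $1-o(1)$, some real $y\in E_r$ has $\mathrm{cut}_2(y)=\gamma+o(1)$.*

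*Proof.* We may assume $r\le n/L$. Write $\gamma=\arccos(x/d)/\pi$ with $x\in\mathcal I$. Fix a large integer $J$, and let $\ell=\lfloor cL\rfloor$ with $c$ small.

*A target.* Let $\sigma\in\{0,\pm1\}^n$ have independent symmetric entries, each nonzero with probability $\pi_0=q^{-\ell-J}$. Let $N_k$ be the polynomial of degree $k$ for which $N_k(A)$ counts non-backtracking walks of length $k$. Define
$$F=\sum_{j=0}^J\cos(j\theta(x))\,q^{-(\ell+2J+j)/2}N_{\ell+2J+j},\qquad g=\pi_0^{-1/2}F(A)\sigma .$$
At a good vertex, $g$ is a sum of independent symmetric terms of size at most $q^{-J/2}$. Its variance is $(d/q)\sum_j\cos^2(j\theta(x))=\Theta(J)$. The covariance across an edge is
$$\frac2{\sqrt q}\sum_{j<J}\cos(j\theta(x))\cos((j+1)\theta(x)),$$
so the correlation is $x/d+O(1/J)$.

Each entry of $g$ is independent of all but $o(n)$ others. The central limit theorem and Chebyshev's inequality therefore give, with probability $1-o(1)$ over $\sigma$,
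$$\mathrm{cut}_2(g)=\gamma+o_J(1),\qquad\Pr[|g|\le1]=o_J(1).$$

*Moving the target into $E_r$.* The nontrivial eigenvalues outside $E_r$ lie in $\mathcal I'=[-\lambda_*+\eta,\ \lambda_*+n^{-1/2}]$, where $\eta L\to\infty$.

Let $\mathcal E_\varrho$ be the filled ellipse bounded by $\{\sqrt q(u+1/u):|u|=\varrho\}$. For $\varrho\in[3/2,2]$, we have $|q^{-k/2}N_k|\le C\varrho^k$ on $\mathcal E_\varrho$. The ellipse of parameter $2$ around $\mathcal I'$ is obtained from $\mathcal E_2$ by contracting toward $\lambda_*$ by a factor $1-\Theta(\eta)$, up to a shift of $n^{-1/2}$. It therefore lies in $\mathcal E_{2(1-c\eta)}$.

Bernstein's theorem states that an analytic function bounded by $M$ on the ellipse of parameter $2$ has a degree-$\ell$ approximation on the interval with error at most $2M2^{-\ell}$ (Trefethen, 2013, Theorem 8.2). So some polynomial $H$ of degree at most $\ell$ satisfies
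$$\sup_{\mathcal I'}|F-H|\le C_J(1-c\eta)^\ell\to0 .$$
It follows that $|(F-H)(d)|\le C^{\ell+3J}\le n^{1/4}$.

Let $y$ be the projection of $\pi_0^{-1/2}(F-H)(A)\sigma$ on $E_r$. The discarded part has expected squared norm $n^{-1}\sum_\lambda(F-H)(\lambda)^2=o(1)$, where the sum runs over the eigenvalues outside $E_r$.

The vector $H(A)\sigma$ is supported within distance $\ell$ of the support of $\sigma$, a set of expected density $O(q^{-J})$. So for some $\sigma$, the vectors $y$ and $g$ have the same sign on all but an $o_J(1)$ fraction of the vertices. Let $J\to\infty$ slowly. □

**Where the exponent comes from.** A polynomial of degree $c\log n$, applied to sparse sources, changes few vertices. Removing a window of width $\eta$ from the spectrum improves the approximation by such polynomials by a factor $e^{-c\eta\log n}$. The gain sets in at $\eta\approx1/\log n$, and a window of that width holds about $n/(\log n)^{3/2}$ eigenvalues.

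## 5 RELATED WORK

**Low-rank objectives.** Enumeration of directions for phase alphabets is due to Kyrillidis & Karystinos (2014). Anonymous (2026) analyzes random directions. Both control the rank-$r$ surrogate, whereas Theorem 1 controls the cut itself.

**Eigenvectors of random regular graphs.** Backhausz & Szegedy (2019) prove Gaussianity by adding a Gaussian wave, applying a star–edge entropy inequality, and running a heat flow. Appendix B follows that strategy. It adds a polynomial error term, an $\ell_p$ hypothesis, and the nearly linear tail bound that Lemma 3.3 needs. Dembo & McKenzie (2026) extend Gaussianity to other graph models. He et al. (2025; 2026) obtain variance one for a fixed number of eigenvectors, at the edge and in the bulk respectively. These results use the Euclidean normalization and do not describe the signs of localized combinations.

**Cuts from Gaussian waves.** Local algorithms that round a Gaussian wave attain $\gamma_2$ (Csóka et al., 2015; Lyons, 2017). Apte et al. (2026) study local algorithms for MAX-$K$-CUT. Our contribution is the matching statement for every vector of a subspace of nearly linear dimension.

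**Analytic tools.** Guruswami et al. (2022) use expansion to obtain $\ell_p$ lower bounds on sparse vectors for $p<2$, and Lemma 3.1 is of this kind. Steps 2 and 3 of Proposition 3.4 follow classical Phragmén–Lindelöf and Gelfand–Hille arguments. Theorem 2 is a graph version of superoscillation (Berry, 1994).

## 6 CONCLUSION AND LIMITATIONS

On random regular graphs, low-rank rounding has an explicit value, and two eigenvectors already attain it. All directions give the same 2-cut value up to rank $n/(\log n)^{3/2+o(1)}$, and not beyond.

Two questions remain. Theorems 1 and 2 leave a factor $(\log n)^{\varepsilon}$ between them. Also, Theorem 2 produces worse cuts, not better ones. We do not know whether any sublinear rank contains a direction that beats $\gamma_2$ or $\gamma_3$.

## A SPARSE VECTORS

**Proof of Proposition 2.1(c).** The configuration model is simple with probability bounded below, so we may work in it. The expected number of $k$-sets spanning at least $k+j$ edges is at most
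$$\binom nk2^{dk}(2k/n)^{k+j}\le C^k(k/n)^j .$$
Take $j=\lfloor C'k/\log(n/k)\rfloor+1$ with $C'$ large. The bound is then at most $2^{-k}\sqrt{k/n}$, which sums to $o(1)$. □

**Proof of Lemma 3.1.** In this proof norms are unnormalized. Choose $\zeta$ with $|\zeta|=q^{-1/2}$ and $q\zeta+1/\zeta=x$. For a directed edge put $\psi(i\to j)=f_j-\zeta f_i$. Then
$$\psi(i\to j)=\zeta\sum_{k\sim j,\ k\ne i}\psi(j\to k)-\zeta\,((A-x)f)_j .\tag{10}$$

*An orientation.* Give the edge $ij$ the weight $\max\{|f_i|,|f_j|\}$. Let $H_t$ be the set of edges of weight above $t$. By Proposition 2.1(c), every subgraph of $H_0$ with $k$ vertices has at most $(1+\epsilon)k$ edges, where $\epsilon=c_0s/\log(1/s)$. We can make $c_0$ as small as we like by increasing the constant in the hypothesis.

Process $H_0$ in order of decreasing weight. Accept an edge if the accepted edges can still be oriented with all in-degrees at most one. This is the greedy algorithm for the bicircular matroid. So the number of rejected edges in $H_t$ equals the number of edges minus the number of vertices of the 2-core of $H_t$. This is at most $\epsilon$ times the number of edges of that core.

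Fix a valid orientation of the accepted edges. Let $\|\psi\|$ be the $\ell_p$ norm of $\psi$ on them. Let $W$ be the sum of the $p$-th powers of the rejected weights.

*The rejected edges are light.* Choose $m=O(\log(1/s))$ with $1.2^{-m}\le s^2$. Call an edge of $H_t$ *special* if it is rejected, or $|\psi|$ exceeds a tenth of its weight, or its weight exceeds $1.2^mt$.

Along every other edge $i\to j$ we have $|f_j|\le0.81|f_i|$. The non-special edges of the core therefore form out-trees of depth at most $m+1$. The core has minimum degree two, so each leaf meets a special edge. The core thus has at most $2m+3$ edges per special edge.

Integrating against $pt^{p-1}dt$ gives $W\le C\epsilon m\,(W+\|\psi\|^p+s^2\|f\|^p)$. Hence
$$W\le Cc_0s\,(\|\psi\|^p+s^2\|f\|^p).\tag{11}$$

*Two first-order bounds.* Over the accepted edges $i\to j$, we have $\sum|f_j|^p\le\|f\|^p$ and $\sum|f_i|^p\ge q\|f\|^p-2W$. Also $W\le Cc_0s\|f\|^p$ by (11). So
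$$\|\psi\|\ge\big(q^s(1-Cc_0s)-1\big)\|f\|\ge cs\|f\|.$$
Now (11) gives $W\le Cc_0s\|\psi\|^p$.

Accepted edges have distinct heads. Every continuation of an accepted edge is accepted and points forward, or is rejected, or has $\psi=0$. Hölder's inequality in (10) therefore gives
$$\|\psi\|\le q^{-s}(\|\psi\|^p+8W)^{1/p}+\|(A-x)f\|\le(1-cs)\|\psi\|+\|(A-x)f\| .$$
Combining the last two displays proves the lemma. □

## B PROOF OF LEMMA 3.2

### B.1 A Gaussian star

Let $0<\alpha\le\sin\theta$, and put
$$\zeta=q^{-1/2}e^{-\alpha+\mathrm i\theta},\quad z=q\zeta+\zeta^{-1},\quad\mu=|\zeta|^2,\quad\chi=\frac{1+\mu}{|1-\zeta^2|^2},\quad\beta=\frac{1-q\mu}{\mu\chi}.$$
Then $\beta=\Theta(\alpha)$, $|\mathrm{Im}\,z|=\Theta(\alpha\sin\theta)$, and $|z-\lambda_*\cos\theta|\le C\alpha\sin\theta$.

On the infinite tree, $(z-A)^{-1}$ has entries $G_{ij}=\zeta^{1+\mathrm{dist}(i,j)}/(1-\zeta^2)$, and $\mathrm{Im}\,G/\mathrm{Im}\,G_{00}=\beta|z-A|^{-2}$. Let $N=(N_0,\dots,N_d)$ be the centered Gaussian with this covariance on a vertex $0$ and its neighbors.

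The correlations at distances one and two are $c_1=2\,\mathrm{Re}\,\zeta/(1+\mu)$ and $(1+\mu)c_1^2-\mu$. Note that $|c_1|\le\lambda_*/d<1$. Put
$$\ell_j(X)=\frac{X_j-c_1X_0}{\sqrt{1-c_1^2}} .$$
The $\ell_j(N)$ are standard normal, independent of $N_0$, and have pairwise correlation $-\mu$.

The covariance determinants of the edge and of the star are therefore $1-c_1^2=|1-\zeta^2|^2/(1+\mu)^2$ and $(1-c_1^2)^d(1+\mu)^q(1-q\mu)$. Integrating $G_{00}$ in $z$ shows that the Kesten–McKay average of $\log|z-\lambda|$ is
$$U=-\log|\zeta|-(d/2-1)\log|1-\zeta^2| .$$
Writing $\mathsf h$ for differential entropy, we obtain
$$\mathsf h(N)-\tfrac d2\,\mathsf h(N_0,N_1)=\tfrac12\log(2\pi e\beta)-U .\tag{12}$$

Give $\mathbb R^{d+1}$ the norm $|\cdot|$ in which $N$ is standard. Let $P_j$ be the orthogonal projection that retains $(X_0,X_j)$, so that $|P_jX|^2=X_0^2+\ell_j(X)^2$. Write $P=P_1$, and define
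$$Z(X)=\beta^{-1/2}\Big(\sum_{j\ge1}X_j-zX_0\Big),\qquad M(X_0,X_j)=\chi|X_j-\zeta X_0|^2 .$$
Then
$$|X|^2=|Z(X)|^2+\sum_{j\ge1}M(X_0,X_j),\qquad|P_jX|^2=M(X_0,X_j)+M(X_j,X_0),\tag{13}$$
and $M(X_0,X_j)\ge c\sin^2\theta\,|P_jX|^2$.

The second identity and the lower bound follow by expansion. For the first identity, the formula for $G$ gives
$$\mathbf E[Z(N)N_i]=-\sqrt\beta\,\bar G_{0i},\qquad\mathbf E[(N_j-\zeta N_0)N_i]=(\bar G_{0i}+\delta_{ij})/\chi .$$
So the quadratic form $Q$ on its right side satisfies $\mathbf E[N_i\,\partial_kQ(N)]=2\delta_{ik}$. This identifies $Q$ with the inverse covariance.

For vectors with $m\in\{1,2\}$ real components, use $m$ independent copies of $N$ and add the quadratic forms.

### B.2 The entropy inequality

For $y:[n]\to\mathbb R^m$, let $Y$ list its values at a uniform vertex and at its neighbors in random order. Let $N$ be independent of $Y$.

**Lemma B.1.** *There is $a>0$ such that, if $\alpha\ge n^{-a}$ and $\|y\|_\infty\le n^a$, then the mutual informations satisfy*
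$$I(Y;Y+N)-\tfrac d2I(PY;PY+PN)\ge-n^{-10a}.$$

*Proof.* Round real numbers to a grid of mesh $\delta=n^{-20a}$, clipped at $\pm n^{2a}$. Choose $a$ small in terms of $b$ and $d$, so that there are at most $n^{b/4}$ rounded stars.

*Counting.* For a rounded labeling, let $\nu$ be the empirical law of its stars and $\nu_e$ that of its directed edges. In the configuration model, at most $e^{nH(\nu)}$ assignments of stars to vertices have law $\nu$.

Put $n_{st}=nd\,\nu_e(s,t)$. The random matching is compatible with a given assignment with probability
$$\frac{\prod_{s<t}n_{st}!\ \prod_s(n_{ss}-1)!!}{(nd-1)!!}\le\exp\big(-\tfrac{nd}2H(\nu_e)+Cn^{b/4}L\big).$$
There are at most $\exp(Cn^{b/4}L)$ laws $\nu$. By Markov's inequality, with probability $1-o(1)$, every $\nu$ satisfies
$$\#\{\text{labelings with star law }\nu\}\le\exp\big(nH(\nu)-\tfrac{nd}2H(\nu_e)+\sqrt n\big).\tag{14}$$
This event does not depend on $y$, $\alpha$ or $\theta$.

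*A random labeling.* Let $W$ have $m$ independent centered Gaussian components with covariance $\Sigma=\beta|z-A|^{-2}$ on the finite graph. Then $\|\Sigma\|\le Cn^{3a}$. Let $\hat X$ be the rounding of $y+W$. Clipping occurs with superpolynomially small probability, so
$$H(\hat X)\ge\mathsf h(W)-nm\log\delta-1 .$$
Proposition 2.1(a) and (12) give
$$\mathsf h(W)/n\ge\mathsf h(N)-\tfrac d2\mathsf h(N_0,N_1)-n^{-1/2}.$$
By (14),
$$H(\hat X)/n\le\mathbf EH(\nu)-\tfrac d2\mathbf EH(\nu_e)+2n^{-1/2}.$$

*The star term.* By concavity, $\mathbf EH(\nu)$ is at most the entropy of $\hat X$ on a randomly ordered uniform star. By Proposition 2.1(b), that law is within total variation $Cn^{-b}\alpha^{-2}$ of the rounding of $Y+N$. The two entropies thus differ by at most $n^{-b/2}$.

*The edge term.* Consider two edges at good vertices. By Gebelein's inequality, indicators of events on these edges have covariance at most $C$ times the largest entry of $\Sigma$ between them. Since $\sum_j|\Sigma_{ij}|\le\sqrt n\,\|\Sigma\|$, each value of $\nu_e$ has variance at most $Cn^{3a-1/2}$.

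Hence $\mathbf E\|\nu_e-\mathbf E\nu_e\|_{\mathrm{TV}}\le n^{-1/5}$. So $\mathbf EH(\nu_e)$ is within $n^{-b/2}$ of the entropy of the first two coordinates of the rounding of $Y+N$.

*Removing the rounding.* In $k$ dimensions, the entropy after rounding is $\mathsf h-k\log\delta$ plus the relative entropy of the density from its cell averages. For a shifted copy of $N$ the last term is $O(\delta/\alpha)$. By convexity, the same bound holds for mixtures.

The terms in $\log\delta$ cancel, since $(d+1)-\frac d2\cdot2=1$. Collecting the errors proves the lemma. □

### B.3 The star knows little more than the edge

For $0<\sigma\le1$ put
$$X=\sqrt\sigma\,Y+N,\qquad D_\sigma=\mathbf E[PY\mid X]-\mathbf E[PY\mid PX],\qquad\tau=\mathbf E\min\{|Z(Y)|^2,|Z(Y)|\}.$$
Under the hypotheses of Lemma B.1,
$$\int_0^1\mathbf E|D_\sigma|^2d\sigma\le C\,\frac{\tau\log(2+1/\tau)+n^{-10a}}{\sin^2\theta}.\tag{15}$$

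To prove this, let $e=Y-\mathbf E[Y\mid X]$ and $e'=PY-\mathbf E[PY\mid PX]=Pe+D_\sigma$. The two summands are uncorrelated. The edge law is invariant under exchanging the endpoints, so $\mathbf EM(e')=\frac12\mathbf E|e'|^2$. By (13),
$$\mathbf E|e|^2-\tfrac d2\mathbf E|e'|^2=\mathbf E|Z(e)|^2-d\,\mathbf EM(D_\sigma).$$

The derivative of mutual information in $\sigma$ is half the mean squared error (Guo et al., 2005). By Lemma B.1, the left side therefore integrates to at least $-2n^{-10a}$.

The noise $Z(N)$ has covariance at most the identity. Hence $\int_0^1\mathbf E|Z(e)|^2d\sigma\le2I(Z(Y);Z(Y)+N')$ for a standard Gaussian $N'$. Let $\hat Z$ be the integer point nearest to $Z(Y)$. This information is at most
$$H(\hat Z)+\tfrac12\mathbf E|Z(Y)-\hat Z|^2\le C\tau\log(2+1/\tau),$$
because $\mathbf E|\hat Z|\le C\tau$. This proves (15).

*Choice of parameters.* Let $y,x,w$ be as in Lemma 3.2, with $w\ge n^{-a/10}$. Clip $y$ at $n^{a/2}$. This changes it by at most $n^{-a/4}$ in $\|\cdot\|_1$, and changes at most an $n^{-a/2}$ fraction of its entries. We use two choices of parameters.

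- In general, take $\alpha=w^{1/4}$ and $\kappa=w^{1/5}$, and let $\theta$ be the point of $[2\alpha,\pi-2\alpha]$ nearest to $\theta(x)$.
- If $\sin\theta(x)\ge w^\xi$, we may instead take $\alpha=w$, $\kappa=w^{1-3\xi}$ and $\theta=\theta(x)$.

In both cases $|z-x|\le C\alpha\sin\theta$, so
$$\tau\le C\big((w/\sqrt\alpha)^p+(\sqrt\alpha\sin\theta)^p+w^2\big).$$
Thus $\tau$ and the right side of (15) are at most $\kappa$. If $y$ is multiplied by a factor of at most $\Lambda\in[1,n^{a/2}]$, the right side of (15) is at most $\Lambda^2\kappa$.

### B.4 Tails: part (a)

Call the pair $(Y,j)$ *exposed* if $|Y|\ge(1+20\epsilon)|P_jY|$. Here $\epsilon=\epsilon(d)\le1/100$ is chosen in the next paragraph.

*Large values create exposed pairs.* Given a vertex $i$, take an edge at $i$, and let $Y$ be the star at its endpoint with the smaller $|y|$. Since $|c_1|\le\lambda_*/d$,
$$\ell_*:=\max_j|\ell_j(Y)|\ge c\max\{|y_i|,|Y_0|\}.$$
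Let the maximum be attained at $k$. If $|Y-P_kY|\ge\mu\ell_*/2$, put $j=k$. Otherwise take any $j\ne k$. Then $|\ell_j(Y)+\mu\ell_k(Y)|\le\mu\ell_*/2$, so $\mu\ell_*/2\le|\ell_j(Y)|\le\frac34\ell_*$.

In both cases $c\ell_*\le|P_jY|\le C\ell_*$ and $|Y|^2-|P_jY|^2\ge c\ell_*^2$. So $(Y,j)$ is exposed if $\epsilon$ is small. Writing $\pi(t)=\Pr[|y|>t]$, we conclude that
$$\pi(Ct)\le C\Pr[(Y,1)\text{ exposed},\ |PY|>t].\tag{16}$$

*Exposed pairs are rare.* For $t\ge C$, let $\mathcal A_t$ be the event that $(Y,1)$ is exposed and $t<|PY|\le2t$. Put $\pi_0=C(\pi(t/C)+\kappa)$, which bounds $\Pr[|Y|>\epsilon t]$ by (13). We claim that
$$\Pr[\mathcal A_t]\le C(\pi_0^{1+c}+\kappa).\tag{17}$$

We may assume that $\pi_0$ is small. Let
$$\Lambda=\sqrt{2\log(1/\pi_0)},\qquad S=\sqrt\sigma\,(\Lambda/t)Y,\qquad X=S+N .$$
Then $\Pr[|S|>\epsilon\Lambda]\le\pi_0$. We make two observations.

First, if $|PX|\le(1-4\epsilon)\Lambda$, then $|\mathbf E[PS\mid PX]|\le2\epsilon\Lambda$. Indeed, signals with $|S|\le\epsilon\Lambda$ contribute at least $c\pi_0^{(1-3\epsilon)^2}$ to the density of $PX$ at such a point. The other signals contribute at most $C\pi_0\Lambda$ to the numerator in Bayes' formula.

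Second, $X-\mathbf E[S\mid X]=\mathbf E[N\mid X]$. Let $\mathcal B$ be the event $|X|\ge(1+9\epsilon)\Lambda$. On $\mathcal B$, either $|S|>\epsilon\Lambda$ or $|N|\ge(1+8\epsilon)\Lambda$. Jensen's inequality therefore gives
$$\Pr\big[\mathcal B,\ |X-\mathbf E[S\mid X]|>\Lambda/4\big]\le e^{-\epsilon\Lambda^2/16}\,\mathbf E\big[e^{\epsilon|N|^2};\mathcal B\big]\le C\pi_0^{1+c}.$$

On $\mathcal A_t$, a set of $\sigma\in[1/9,1]$ of measure at least $c$ has $(1-6\epsilon)\Lambda\le|PS|\le(1-5\epsilon)\Lambda$. For these $\sigma$, exposure gives $|S|\ge(1+10\epsilon)\Lambda$. With conditional probability at least $1/2$ we also have $|N|\le\epsilon\Lambda$, and then both observations apply.

Outside the exceptional event above, it follows that $|\mathbf E[PS\mid X]-\mathbf E[PS\mid PX]|\ge\Lambda/2$. Applying (15) to $(\Lambda/t)y$ yields
$$c\Lambda^2\big(\Pr[\mathcal A_t]-C\pi_0^{1+c}\big)\le\Lambda^2\kappa,$$
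which is (17).

*Iteration.* Sum (17) over dyadic levels up to $1/\kappa$, and use Markov's inequality above that level. By (16),
$$\pi(Ct)\le C\sum_{0\le k\le\log_2(1/\kappa)}\pi(2^kt/C)^{1+c}+C\kappa\log(1/\kappa).$$
Start from $\pi(t)\le1/t$. Each application multiplies the decay exponent by $1+c$. After a number of steps depending only on $\xi$ and $d$,
$$\pi(t)\le C_\xi t^{-1/\xi}+\kappa\log^{C_\xi}(1/\kappa).$$
The two choices of $\kappa$ give part (a). □

### B.5 Limits: part (b)

Take $m=2$ and the general choice of parameters, so that $\alpha,\tau,\kappa\to0$. The following are orthonormal coordinates for $|\cdot|$, after scaling:

- the value $X_0$;
- the centered neighbor values $\omega=(\omega_1,\dots,\omega_d)$, which range over $\{\sum_j\omega_j=0\}$;
- the quantity $\sum_j\ell_j(X)/\sqrt{1-q\mu}$.

Since $dc_1=\mathrm{Re}\,z+O(\alpha)$, the last coordinate of $Y$ is $O(|Z(Y)|+\sqrt\alpha\,|Y_0|)$. It tends to zero in probability. So $Y$ is tight in these coordinates. Pass to a weak limit, in which $P_j$ retains $(X_0,\omega_j)$.

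If $f$ is the density of $X$, then $\sqrt\sigma\,\mathbf E[Y\mid X]=X+\nabla\log f(X)$, and the same formula holds for $PX$. Gaussian convolutions of weakly convergent laws converge locally uniformly, together with their gradients. By (15) and Fatou's lemma, the limit has $D_\sigma=0$ for some $\sigma>0$.

Thus, for each $j$, the $X_0$ and $\omega_j$ components of $\nabla\log f$ depend only on $(X_0,\omega_j)$. Since $d\ge3$, the coordinates $\omega_1$ and $\omega_2$ vary independently. The $X_0$ component therefore depends on $X_0$ alone, and $f$ is a function of $X_0$ times a function of $\omega$.

By exchangeability, the $\omega_j$ component is $F(\omega_j)$ for a single continuous function $F$. Moreover, $\sum_jF(\omega_j)=0$ whenever $\sum_j\omega_j=0$. This is Cauchy's equation, so $F$ is linear and $\omega$ is a centered Gaussian.

Dividing characteristic functions by that of $N$ shows that the centered neighbor values of $Y$ are Gaussian and independent of $Y_0$. The limit also satisfies $\sum_{j\ge1}Y_j=-\lambda_*Y_0$. Hence $Y_1=\rho Y_0+V$, where $V$ is a centered Gaussian independent of $Y_0$.

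Finally, $Y_1$ has the same law as $Y_0$, and $|\rho|<1$. Iterating the last identity shows that $Y_0$ is a centered Gaussian. Its covariance is the required matrix $\Gamma$. □
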